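# How Far Tree Stripping Extends: Multiway Partitioning of Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Percus, Istrate, Gonçalves, Sumi and Boettcher argued that, just above the critical threshold, an optimal bisection of a sparse random graph only strips small pieces off the giant component. They suggested that balanced partitioning into $k$ parts behaves similarly. We determine the extent of this phase up to a constant factor. Let the giant component be $\lambda$ times the size of one part. For $1<\lambda\le 1+c_0$, with $c_0$ independent of $k$, optimal partitions do strip only pieces of logarithmic size. For bounded mean degree and $\lambda$ above a large constant, every such partition misses the optimum by an extensive number of edges. For large $k$, the phase above the threshold therefore occupies a window of mean degrees of width $\Theta(1/k)$. Our main result is a sharp lower bound beyond this window. Uniformly over bounded mean degrees, as $n\to\infty$ and then $\lambda\to\infty$, the minimum cutsize equals the excess of the giant component minus $(1+o(1))\log_\lambda \mathcal C$, where $\mathcal C$ is the number of cycles in the graph. A randomized polynomial-time algorithm attains both terms.

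## 1 Introduction

A *$k$-section* of a graph on $n$ vertices divides them into $k$ parts of size $n/k$. Its *width* is the number of edges joining different parts, and we write $w_k$ for the minimum width. Problems of this kind arise in distributing a computation among processors and in limiting the spread of an epidemic. In physical terms, one seeks the ground state of a Potts ferromagnet with all colors equally populated.

We consider $G\in\mathcal G_{np}$ with $p=\alpha/n$ and $\alpha>1$. The *excess* of a graph is its number of edges minus its number of vertices. The giant component has about $gn$ vertices and excess about $\beta n$, where

$$g=1-e^{-\alpha g},\qquad \beta=\tfrac{\alpha}{2}\,g(2-g)-g. \tag{1}$$

The natural control parameter is $\lambda=gk$. Luczak and McDiarmid [2] showed that $w_k$ is typically zero for $\lambda<1$ and extensive for $\lambda>1$.

For $k=2$, Percus et al. [1] argued that slightly above this threshold, optimal cuts leave a central core intact and remove pieces of size $O(\log n)$. This picture underlies both their case for replica symmetry and their near-optimal algorithm, and they proposed that it carries over to general $k$. They left open where it ends. For $k=2$, the nonrigorous cavity calculation of Šulc and Zdeborová [3] puts the end of replica symmetry at $\alpha\approx1.472$.

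For large $k$, the leading term of $w_k$ is known. Bradonjić, Molloy and Yan [4] proved that breaking the giant into sublinear pieces costs $\beta n+o(n)$ edges; see [5] for a physical treatment of regular graphs. Janson and Thomason [6] left edge deletion down to pieces of size $\delta n$ as a problem. Lichev and Mitsche [7], working on modularity, showed how a set of linear size can gain extensive excess by absorbing short paths.

We find that the amount saved by using pieces of linear size is governed by the number $\mathcal C$ of cycles, of all lengths, in $G$. For bounded $\alpha$ and large $\lambda$,

$$w_k=\beta n-(1+o(1))\,\frac{\log \mathcal C}{\log\lambda}. \tag{2}$$

The estimate is uniform as $\alpha\downarrow1$, where it becomes explicit: the saving is a fraction $1/\log_2\lambda$ of the excess. Stripping obtains a negligible share of this saving. For large $k$ it thus already fails at distance $O(1/k)$ from the threshold, and we show that this order is correct.

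Section 2 proves (2) and gives an algorithm attaining it. Section 3 treats the structure of optimal solutions, first near the threshold and then far from it. Section 4 discusses the consequences and the remaining questions.

## 2 Partition Width

Throughout, $\alpha$ and $k$ are fixed and $n\to\infty$ through multiples of $k$. We fix $A$ and assume $1<\alpha\le A$. Implied constants depend only on $A$ unless we say otherwise, except that those in $O(\log n)$ and $O(\log^2 n)$ may depend on $\alpha$. We abbreviate "asymptotically almost surely" to a.a.s.

**Result 1.** *For every $A>1$ and $\eta>0$ there is $\lambda_0$ such that, if $1<\alpha\le A$ and $\lambda\ge\lambda_0$, then a.a.s.*

$$\beta n-(1+\eta)\frac{\log\mathcal C}{\log\lambda}\ \le\ w_k\ \le\ \beta n-(1-\eta)\frac{\log\mathcal C}{\log\lambda}. \tag{3}$$

*For fixed parameters, a randomized polynomial-time algorithm a.a.s. finds a $k$-section meeting the upper bound. Moreover, a.a.s.*

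$$\log\mathcal C=\Theta(\beta n),\qquad \log\mathcal C=(1+O(\alpha-1))\,\beta n\log 2. \tag{4}$$

Put $\mu=\alpha(1-g)$ and $\sigma=1-\mu$. Ding, Lubetzky and Peres [9] proved that any property holding a.a.s. in the following model holds a.a.s. for the giant component.

- Draw a Gaussian $\Gamma$ with mean $\alpha g$ and variance $1/n$. Draw $n$ independent Poisson($\Gamma$) degrees and keep those that are at least 3, conditioned on an even sum. Pair the half-edges uniformly to obtain the *kernel* $K$.
- Replace each kernel edge, independently, by a path that has $j\ge0$ interior vertices with probability $\sigma\mu^j$. This gives the 2-core.
- Attach an independent Poisson($\mu$) Galton–Watson tree to every vertex.

Let $K$ have $N$ vertices and $M$ edges. We have $\sigma\asymp g\asymp\alpha-1$, and by the law of large numbers, a.a.s.

$$N\asymp M\asymp\beta n\asymp\sigma^3n,\qquad M-N=\beta n+o(n),\qquad \sum_v\deg_K(v)^2=O(M). \tag{5}$$

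Also, only $O(\sigma M)$ kernel edges meet vertices of degree at least 4. We use the following standard a.a.s. facts as well. Both $G$ and $K$ have maximum degree at most $\log n$, squared degrees summing to $O(n)$, and $o(n)$ cycles of each fixed length. The other components of $G$ have $O(\log n)$ vertices and at most one cycle each. There are $(e^{-\alpha}+o(1))n$ isolated vertices.

The *cell* of a kernel vertex consists of that vertex and its tree. The cell of a kernel edge consists of its interior vertices and their trees. Given $K$, cell sizes are independent, and

$$\mathbb E\exp\bigl(\sigma^2|\text{cell}|/4\bigr)\le2. \tag{6}$$

Indeed, the generating function $f(z)$ of a tree's size is the limit of the iterates of $s\mapsto ze^{\mu(s-1)}$ from $s=1$. For $z=e^{\sigma^2/4}$ this map preserves $[1,1+\sigma/2]$, so $f\le1+\sigma/2$. An edge cell has generating function $\sigma/(1-\mu f)\le2$. In particular, all cells a.a.s. have size $O(\log n)$.

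As in [1], isolated vertices take care of the balance constraint.

**Packing.** *Suppose that deleting $w$ edges separates the giant into one set of at most $n/k$ vertices and further components of at most $e^{-A}n/(2k)$ vertices each. Then $w_k\le w$.*

Put the first set in one part, and insert all other components of size at least 2 greedily. If one failed to fit, every part would be more than a fraction $1-e^{-A}/2$ full, contradicting the number of isolated vertices of $G$. Single vertices fill the remaining space.

### 2.1 A partition function for long paths

Call an edge set $F$ of a multigraph $H$ a *path system* if every vertex has $F$-degree at most 2. Cycles are allowed. An *end* is a vertex of $F$-degree 1. For $0<\epsilon<1$, define

$$Z(H)=Z_\epsilon(H)=\sum_F\epsilon^{\,\#\text{ends of }F}.$$

A *random* path system is one chosen with probability proportional to its term. Removing an edge from $F$ creates at most two ends, so

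$$1\le Z(H)/Z(H-e)\le1+\epsilon^{-2}. \tag{7}$$

**Locality.** *Given $\Delta,\epsilon_0,\delta>0$, there is $R$ with the following property. For $\epsilon\in[\epsilon_0,1)$ and simple graphs of maximum degree at most $\Delta$, the radius-$R$ neighborhood of $e$ determines $\log(Z(H)/Z(H-e))$ to within $\delta$.*

The proof uses two established techniques: locating zeros by contraction [10, 11], and deducing locality from their absence [12].

Let $e_j$ denote the elementary symmetric polynomials. If $s=u+iv$ has at least two coordinates, all with positive real part, then $e_2(s)\notin(-\infty,0]$. To see this, note that the form $\langle u,v\rangle=\sum_{i\ne j}u_iv_j$ has exactly one positive eigenvalue, and $\langle u,u\rangle>0$. If $e_2(s)$ is real, then $\langle u,v\rangle=0$. Hence $\langle v,v\rangle\le0$ and $2e_2(s)=\langle u,u\rangle-\langle v,v\rangle>0$.

To a vertex of degree $d\ge1$ assign the polynomial $1+\epsilon e_1(y)+e_2(y)$, with one variable per half-edge. Put $a=\epsilon_0/\Delta$ and $s_i=y_i+a$. The polynomial becomes $b_0+e_2(b_1,s_1,\dots,s_d)$, where

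$$b_0=1-\epsilon da+\tbinom d2a^2>0,\qquad b_1=\epsilon-(d-1)a>0.$$

It is therefore nonzero when all $y_i$ lie outside $\Pi=\{y:\operatorname{Re}y\le-a\}$.

Ruelle's lemma [10] applies to any closed set $\Pi$ not containing 0. It states that if $a_0+a_1y+a_2y'+a_3yy'\neq0$ for all $y,y'\notin\Pi$, then $a_0+a_3z\ne0$ for all $z\notin-\Pi\cdot\Pi$. Apply it, edge by edge, to the product of the vertex polynomials. We find that

$$Z(H;\mathbf z)=\sum_F\epsilon^{\,\#\text{ends}}\prod_{e\in F}z_e$$

is nonzero when all $z_e\notin-\Pi\cdot\Pi$. This excluded set is closed and misses $[0,\infty)$. Let $\Omega$ be the component of its complement containing $[0,1]$. It contains a disc $|z|\le r_0$.

Set every variable except $z_e$ equal to $z\in\Omega$, and write $Z(H;\mathbf z)=Z(H-e;z)(1+z_eh(z))$. Then $h$ is holomorphic on $\Omega$ and $|h|\le1/r_0$. Since $Z$ factorizes over components, the power series of $\log Z(H;\mathbf z)$ contains only monomials supported on connected edge sets. The radius-$R$ neighborhood of $e$ therefore determines the first $R$ Taylor coefficients of $h$. By Montel's theorem, two functions obeying this bound and sharing $R$ coefficients differ at $z=1$ by an amount tending uniformly to zero as $R\to\infty$. This proves locality.

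By telescoping, locality also holds for deleting a vertex. By inclusion–exclusion, it holds for the probability of any event involving boundedly many edges of the random path system.

On a finite tree, $Z$ is computed by messages. Let $y_{uv}$ be the ratio of the partition functions of the branch on $u$'s side of $uv$, with $uv$ present and with $uv$ absent. Then

$$y_{uv}=\frac{S_{uv}}{D_{uv}},\qquad S_{uv}=e_1\bigl(\epsilon,(y_{wu})_{w\ne v}\bigr),\qquad D_{uv}=1+e_2\bigl(\epsilon,(y_{wu})_{w\ne v}\bigr), \tag{8}$$

where $w$ runs over neighbors of $u$. This is the circuit-counting recursion of Marinari and Semerjian [8], with an added weight for ends.

For arguments in $[0,1]$, Bonferroni's inequality gives $1-e_1+e_2\ge\prod(1-y_i)\ge0$. By induction, $y_{uv}\le1$. So on a tree, deleting $uv$ divides $Z$ by $1+y_{uv}y_{vu}\le2$, and $v$ is an end with probability at most $\epsilon\deg v$.

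It follows that a.a.s., for $H=G$ or $H=K$, for fixed $0<\epsilon'<\epsilon$, and for every edge set $E'$,

$$\begin{aligned}\log Z_\epsilon(H)&\le\log Z_\epsilon(H-E')+|E'|+o(n),\\ \log Z_\epsilon(H)&\le\log Z_{\epsilon'}(H)+2\epsilon|E(H)|+o(n).\end{aligned} \tag{9}$$

Indeed, deleting an arbitrarily small fraction of the edges makes the degrees bounded and the girth tend to infinity. By (7), this changes each logarithm by an arbitrarily small multiple of $n$. Locality then transfers the two tree bounds. For the second line, integrate $\partial_\epsilon\log Z_\epsilon=\mathbb E[\#\text{ends}]/\epsilon$.

### 2.2 Comparison with the number of cycles

We show that for fixed $\epsilon$, a.a.s.

$$\log\mathcal C-o(n)\le\log Z_\epsilon(K)\le\log\mathcal C+3\epsilon M. \tag{10}$$

The first inequality holds because $\mathcal C\le Z_\epsilon(K)+n$. For the second, use (9) and $Z_{\epsilon'}(K)\le Z_{\epsilon'}(G)$. It then suffices to bound $\log Z_{\epsilon'}(G)-\log\mathcal C$ by an arbitrarily small multiple of $n$, for suitably small $\epsilon'$.

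Fix a small $\gamma>0$. Write $G=G_1\cup G_2$ as a union of independent random graphs, where $G_2$ has edge probability $\gamma/n$. By (9), $\log Z_{\epsilon'}(G)\le\log Z_{\epsilon'}(G_1)+\gamma n$.

Let $B$ be a perfect cube, large in terms of $\gamma$, and put $\tau=\gamma/(2B)$. Choose $\epsilon'$ with $2^\alpha\epsilon'^{\,\tau}<1$. Since $G$ a.a.s. has at most $\alpha n$ edges, systems with more than $\tau n$ ends have total weight $o(1)$. Hence $G_1$ has at least $Z_{\epsilon'}(G_1)/2$ path systems with at most $\tau n$ ends.

Fix one such system $F$. It has at most $\tau n$ components, because $G_1$ has only $o(n)$ disjoint cycles. Cut from $F$ as many disjoint $B$-vertex paths as possible, say $q$. This loses at most $q+B\tau n\le2\gamma n$ edges. If $q<\gamma n/B$, then $|F|\le3\gamma n$.

Otherwise, orient the paths. Draw an arc from one path to another if $G_2$ joins the last $B^{2/3}$ vertices of the first to the first $B^{2/3}$ vertices of the second. The arcs are independent, with probability at least $\gamma^2B^{1/3}/(2q)$. A random digraph of sufficiently large constant mean degree a.a.s. has a directed cycle through a fraction $1-\gamma$ of its vertices [13]. Such a cycle gives a cycle of $G$ differing from $F$ in at most $5\gamma n$ edges.

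By Markov's inequality, a.a.s. at least half of our systems are within $5\gamma n$ edges of a cycle or of the empty set. Thus

$$Z_{\epsilon'}(G_1)\le4(\mathcal C+1)\sum_{i\le5\gamma n}\binom{\lceil\alpha n\rceil}{i}.$$

Since $\gamma$ is arbitrary, (10) follows.

We can now deduce (4). Counting the cycle space gives $\mathcal C\le2^{M-N+1}+n$. Conversely, delete the $O(\sigma M)$ kernel edges at vertices of degree at least 4. Every element of the remaining cycle space is a path system without ends, so $\log Z_\epsilon(K)\ge(M-N-O(\sigma M))\log2$. Taking $\epsilon=\sigma$ in (10) gives the second part of (4). It implies the first part for $\alpha$ near 1. The first part extends to all $\alpha\le A$ because $\mathcal C$ increases when edges are added.

### 2.3 The lower bound

A partition saves cuts only by keeping excess inside its parts. We first limit that excess in the kernel.

**Excess bound.** *Given $\epsilon,\eta\in(0,1)$, there is $x_0$, independent of $\alpha$, such that for fixed $x<x_0$ the following holds a.a.s. Every subgraph $X\subseteq K$ whose components have at most $xM$ edges satisfies*

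$$\operatorname{excess}(X)\le\frac{\log Z_\epsilon(K)+2\eta M}{\log(1/x)}. \tag{11}$$

Condition on the degrees. For an integer $0\le z\le M$, let $s=\lceil(z+\eta M)/\log(1/x)\rceil$. We count pairings that have $\log Z(K)\le z$ and contain such an $X$ of excess at least $s$.

Take $X$ minimal. It has excess exactly $s$ and minimum degree at least 2, and each of its components has positive excess. Let $E'$ consist of its edges at vertices of $X$-degree at least 3. Then

$$r=|E'|\le3\sum_v(\deg_Xv-2)=6s.$$

The remainder $F=X-E'$ is an acyclic path system with at most $2r$ ends. We specify the pairing in three steps.

1. Choose the $2r$ half-edges of $E'$ and pair all the others. The number of choices is $(2M-1)!!\binom Mr/(2r-1)!!$.
2. Choose $F$. Since $Z(K-E')\le e^z$, there are at most $\epsilon^{-2r}e^z$ choices.
3. Repeatedly pair the first free half-edge, adding the new edge to $F$. At least $s$ of these $r$ moves close a cycle. In such a move the partner lies in the same current component. The free half-edges there all belong to one component of $X$, so there are at most $2xM$ of them. This step has at most $2^r(2M)^rx^s$ outcomes.

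Divide by $(2M-1)!!$, and use $(2r-1)!!\ge r!$ and $e^zx^s\le e^{-\eta M}$. The probability is at most

$$\sum_{1\le r\le6s}\Bigl(\frac{2eM}{\epsilon r}\Bigr)^{2r}e^{-\eta M}.$$

Since $s/M=O(1/\log(1/x))$, this is at most $e^{-\eta M/2}$ for small $x$ and large $n$. A union bound over $z$, followed by the choice $z=\lceil\log Z(K)\rceil$, proves (11).

Next we convert the size of a part into a number of kernel edges. Put $L=\log^2\lambda$. Say that a vertex set *contains* a kernel edge if it contains its endpoints and its cell. We claim that a.a.s. there is a set $E_0$ of $O(M/L)$ kernel edges such that any $n/k$ vertices contain at most $L^3\sigma^2n/k$ kernel edges outside $E_0$.

If $\sigma>1/L$, let $E_0$ consist of the edges at kernel vertices of degree greater than $L$. The claim follows from (5) and $L\le L^3\sigma^2$.

If $\sigma\le1/L$, let $E_0$ consist of the edges whose cells have fewer than $t=L^{-3}\sigma^{-2}$ vertices. Put $j=\lceil1/(L\sigma)\rceil$. An edge has fewer than $j$ interior vertices with probability at most $j\sigma\le2/L$. The total size of $j$ trees is the time at which a walk with Poisson$(\mu)-1$ steps first reaches $-j$. The drift up to time $t$ is at most $\sigma t\le j/2$. By Kolmogorov's inequality, the walk arrives by then with probability at most $4t/j^2\le4/L$. Hence a.a.s. $|E_0|\le7M/L$, and the claim follows because cells are disjoint.

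By (5), $L^3\sigma^2n/k\le xM$ for some $x\asymp L^3/\lambda$.

Now take any $k$-section, of width $w$. Let $X$ be the spanning subgraph of $K$ formed by the edges outside $E_0$ that are contained in a single part. Each kernel edge not contained in a part accounts for a different cut edge, so

$$\operatorname{excess}(X)\ge M-N-w-O(M/L). \tag{12}$$

The components of $X$ have at most $xM$ edges. Combining (10), (11) and (12),

$$w\ge\beta n-\frac{\log\mathcal C+(3\epsilon+2\eta)M}{\log(1/x)}-O(M/L).$$

Here $\log\mathcal C\asymp M$, and $\log(1/x)\sim\log\lambda$ as $\lambda\to\infty$. Since $\epsilon$ and $\eta$ are arbitrary, this proves the lower bound in (3).

### 2.4 Many short paths

To match the bound, we will repeatedly remove sets from the kernel, gaining one unit of excess for each drop of about $\log\lambda$ in $\log Z$. This requires many paths that are cheap to remove. We obtain them from entropy, in the spirit of the Moore bound for irregular graphs [14].

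Fix $\Delta\ge3$, $0<\eta<1/7$ and $J=\lceil2/\eta\rceil$. Let $\ell$ be large in terms of these, and set $\epsilon=\ell^{-2}$. Let $H$ be any simple graph of maximum degree at most $\Delta$.

Define messages on $H$ as limits of messages on deeper and deeper truncations of its universal covering tree. The limits exist by locality, because attaching a leaf to the root of a branch multiplies $Z$ by $1+\epsilon y$. They satisfy (8) and lie in $(0,1]$. Put

$$D_u=1+e_2\bigl(\epsilon,(y_{wu})_w\bigr)=D_{uv}(1+y_{uv}y_{vu})\in[1,\Delta^2].$$

Give each edge the *length* $d(uv)=\frac12\log(D_{uv}D_{vu})\ge0$. For the rest of this section, length refers to $d$ and not to the number of edges. Since $D_{uv}/D_{vu}=D_u/D_v$, a path $P=v_0\dots v_j$ satisfies

$$\sum_{i=1}^j\log D_{v_iv_{i-1}}=d(P)+\tfrac12\log(D_{v_j}/D_{v_0}). \tag{13}$$

Define its *weight* by

$$p(P)=\frac{y_{v_0v_1}y_{v_1v_0}}{1+y_{v_0v_1}y_{v_1v_0}}\prod_{i=1}^{j-1}\frac{y_{v_{i+1}v_i}}{S_{v_iv_{i-1}}}=\frac{S_{v_0v_1}S_{v_jv_{j-1}}}{\sqrt{D_{v_0}D_{v_j}}}\,e^{-d(P)}. \tag{14}$$

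On a tree, this is the probability that the random path system contains $P$.

The first expression shows that the one-edge extensions of $P$ at a given end have total weight at most $p(P)$. In particular, the paths from a given vertex with a given number of edges have total weight at most $\Delta$. The second expression gives

$$\ell^{-5}e^{-d(P)}\le p(P)\le\ell\, e^{-d(P)}. \tag{15}$$

Consequently, at most $\ell^7e^r$ paths from a given vertex have at most $\ell$ edges and length at most $r$.

**Growth.** *Let $x$ be small in terms of $\Delta,\eta,\ell$, and put $\Lambda=\log(1/x)$. Suppose that $H$ has at most $N$ vertices, that its girth is large in terms of all these constants, and that $\log Z(H)\ge\eta N$. Then at least $N/\ell^2$ vertices are each the starting point of $J$ families of paths such that:*

- *each family has at least $J/x$ distinct endpoints;*
- *each path has length at most $(1+2\eta)\Lambda$ and at most $15\Lambda/\eta$ edges;*
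- *paths in different families share fewer than $\ell$ edges.*

Call a path with $\ell$ edges a *segment*. It is *common* if its weight exceeds $e^{-\eta\ell/4}$, and *rare* otherwise. There are at most $\Delta Ne^{\eta\ell/4}$ common segments.

The random path system $F$ has entropy at least $\log Z\ge\eta N$, since no outcome has probability above $1/Z$. Traverse each component of $F$ once, by a fixed rule. Whenever the next $\ell$ edges form a common segment, record it and move past it. Otherwise put the next edge in a set $F'$. At most $N/\ell$ segments are recorded, so the number of possible recorded sets is at most

$$(e\Delta\ell\, e^{\eta\ell/4})^{N/\ell}\le e^{\eta N/2}.$$

Thus $F'$ has entropy at least $\eta N/2$. By subadditivity and concavity of entropy, $\mathbb E|F'|\ge\kappa N$, where $\kappa>0$ depends only on $\Delta$ and $\eta$.

Each edge of $F'$ either begins a rare segment of $F$ or is among the last $\ell$ edges of its component. For large girth, locality shows that $F$ has at most $2\epsilon\Delta N$ components in expectation. It also shows that $F$ contains each segment $P$ with probability at most $2p(P)$. Since $\epsilon\ell=1/\ell$ is small, rare segments have total weight at least $\kappa N/3$.

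Segments of weight below $\Delta^{-2\ell}$ contribute at most $N\Delta^{-\ell}$. By (15) and the pigeonhole principle, there is an integer

$$c\in[\eta\ell/5,\ 3\ell\log\Delta]$$

such that the segments with length in $(c-1,c]$ have total weight at least $\kappa N/(12\ell\log\Delta)$.

Prune this family as follows. Whenever the remaining segments ending at some vertex have total weight below $\ell^{-2}$, discard them. This loses weight at most $N/\ell^2$. Call the survivors *links*, and let $Y$ be the set of their endpoints. Each endpoint carries weight at most $\Delta$, so $|Y|\ge N/\ell^2$.

Put $r=4\log\ell$. By (15), any path of length at least $r$ has weight at most $\ell^{-3}$. Suppose we are given up to $J$ paths from a vertex $u\in Y$. The links from $u$ sharing an initial stretch of length at least $r$ with one of them have total weight at most $J\ell^{-3}\le\ell^{-2}/2$. Each link has weight at most $\ell e^{1-c}$. So at least $e^c/\ell^4$ links from $u$ overlap each given path in length less than $r$.

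Fix $v\in Y$, and regard its neighborhood as a tree rooted at $v$. Choose $J$ links from $v$ whose pairwise overlaps have length less than $r$. Each generates one family, as follows. Let $Y_1$ consist of its far endpoint. Let $Y_{i+1}$ consist of the far endpoints of those links from vertices $u\in Y_i$ that overlap the path from $u$ back to $v$ in length less than $r$.

Each step increases the length of the path from $v$ by more than $c-1-2r>0$. Hence no step backtracks to within length $r$ of $v$. Every path from $v$ to $Y_i$ therefore agrees with the first link for length at least $r$. It follows that different families share fewer than $\ell$ edges.

To recover a predecessor $u$ of a vertex $u'\in Y_{i+1}$, choose their last common ancestor in at most $\ell+1$ ways, and then choose $u$ in at most $\ell^7e^r=\ell^{11}$ ways. Thus

$$|Y_{i+1}|\ge|Y_i|\,e^c/\ell^{17}\ge|Y_i|\,e^{c/(1+\eta)}.$$

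Take $t=1+\lceil(1+\eta)\log(J/x)/c\rceil$. Then $|Y_t|\ge J/x$. The paths from $v$ to $Y_t$ have length at most $tc\le(1+2\eta)\Lambda$, and at most $t\ell\le15\Lambda/\eta$ edges. This proves the growth statement.

### 2.5 The matching construction

We build sets of positive excess by attaching paths, as in [7]. The difference is that $\log Z$ determines which paths to use.

Put $\delta=\eta^2/15$. Choose $R$ so that the radius-$R$ ball about a vertex $u$ determines $\log(Z(H)/Z(H-u))$ to within $\delta$. Only after this do we choose $x$ small, then the girth large, and finally let $N\to\infty$.

For adjacent $u,v$, let $T$ be the radius-$R$ ball about $u$ in $H-v$, and put

$$a_{uv}=\log\bigl(Z(T)/Z(T-u)\bigr)\ge0.$$

For deeper and deeper trees this ratio tends to $D_{uv}$, so $|a_{uv}-\log D_{uv}|\le\delta$. The *price* of a path $v_0\dots v_j$ is $\sum_{i\ge1}a_{v_iv_{i-1}}$. By (13), the paths in the growth statement have price at most $(1+4\eta)\Lambda$.

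Given a vertex set $W$, a *spider* consists of a center and $J$ paths from it to $W$, called legs. The legs must pairwise share fewer than $\ell$ edges. Each must have price at most $(1+4\eta)\Lambda$ and at most $15\Lambda/\eta$ edges.

One round of the algorithm acts on the current graph $H$ as follows.

1. Put each vertex in $W$ independently with probability $x$. Halt if $|W|>2xN$, or if fewer than $N/(2\ell^2)$ vertices are centers of spiders. Otherwise set $U=W$.
2. Repeat the following $q=\lceil2xN\rceil$ times. Choose a spider whose center is at graph distance more than $\ell+2R+2$ from $U$. Follow each leg until it first comes to graph distance $R+1$ from $U$, and continue to $U$ by a path of $R+1$ edges. Add all these vertices to $U$.
3. Output $U$ and replace $H$ by $H-U$.

Throughout a round, $|U|$ is at most $xN\Lambda$ times a constant independent of $x$. For small $x$, its $(\ell+2R+2)$-neighborhood has fewer than $N/(2\ell^2)$ vertices. So step 2 can always be carried out.

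Suppose that $\log Z(H)\ge\eta N$. Each vertex supplied by the growth statement is then a center with probability at least $1-Je^{-J}>2/3$. These events have bounded dependence. By Chebyshev's inequality, the round halts with probability $o(1)$. Each round removes at least $q$ vertices, so the number of rounds is bounded. Hence, with probability $1-o(1)$, the algorithm continues until $\log Z(H)<\eta N$.

*The gain in a round.* Each leg is abandoned more than $\ell+R+1$ edges from the center, so its continuation stays in its own branch. The added paths thus form a tree meeting the previous $U$ in exactly $J$ leaves. This raises the excess by at least $J-1$. Since $|W|\le q$, the final set induces a subgraph of excess at least $q(J-2)\ge(1-\eta)qJ$.

*The cost of a round.* Delete the vertices of the truncated legs from $H-U$, working outward from the center. When we reach a vertex $u$ with parent $v$, its radius-$R$ ball is exactly the tree defining $a_{uv}$. This is because the ball misses $U$ and no descendant of $u$ has yet been deleted. Deleting $u$ therefore lowers $\log Z$ by at most $a_{uv}+\delta$. These contributions total at most $J(1+5\eta)\Lambda$ per spider.

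By (7), the center, the at most $JR$ connecting vertices and the vertices of $W$ each cost a constant independent of $x$. The whole round lowers $\log Z$ by at most $qJ(1+6\eta)\Lambda$.

Summing over rounds, we obtain disjoint sets $U_i$ in the original graph $H$ with

$$\sum_i\operatorname{excess}(H[U_i])\ge(1-7\eta)\,\frac{\log Z(H)-\eta N}{\Lambda}. \tag{16}$$

It remains to turn these sets into a $k$-section. Take $\Delta=\lceil1/\eta\rceil$ and $x=1/(\lambda L^4)$, where again $L=\log^2\lambda$. Form $H$ from $K$ by deleting the edges at vertices of degree above $\Delta$ and one edge of every short cycle. By (5), (9) and (10),

$$\log Z(H)\ge\log\mathcal C-O(\eta M).$$

We may assume that $\eta$ is small enough for (16) to be positive. For large $\lambda$, each $U_i$ has at most $xLN$ vertices.

Extend $\bigcup_iH[U_i]$ to a spanning subgraph of $K$ by a forest rooted in $\bigcup_iU_i$. The excess is unchanged. Delete the forest edges at vertices of degree above $L$. Then, working from the leaves upward, delete the edge above any vertex whose remaining subtree has at least $L$ vertices. These two operations delete $O(M/L)$ edges. Every remaining tree of the forest has at most $2L^2$ vertices, so every component has $O(xL^3M)$ edges.

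Assign the cell of each kernel edge to one of its endpoints. The *mass* of a component is the total size of the cells belonging or assigned to its vertices. Only $O(\lambda)$ components have mass above $e^{-A}n/(2k)$. Delete all their edges, of which there are $O(\lambda xL^3M)=O(M/L)$. A single kernel vertex has mass $O(\log^2n)$, so all masses are now at most $e^{-A}n/(2k)$.

For each kernel edge not retained, cut the last edge of its path, as seen from the endpoint that owns its cell. The resulting components of the giant have exactly these masses. Packing gives a $k$-section of width at most

$$M-N-(1-7\eta)\,\frac{\log\mathcal C-O(\eta M)}{\log(\lambda L^4)}+O(M/L).$$

After rescaling $\eta$, this is the upper bound in (3). Prices and spiders are found by examining neighborhoods of bounded size, so the construction takes polynomial time. Result 1 is proved.

## 3 Solution Structure

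A *piece* of a $k$-section is a connected component of what remains after its cut edges are deleted. The stripping picture of [1] says that an optimal solution has only one large piece.

### 3.1 $\lambda$ close to 1

**Result 2.** *There is an absolute constant $c_0>0$ such that, for all $k\ge2$ and $1<\lambda\le1+c_0$, a.a.s. every optimal $k$-section has all pieces but one of size $O(\log n)$.*

The idea is the comparison between trees and expansion in [1]. We carry it out at the scale $\sigma^{-2}$, so that the constants are uniform in $k$. Taking $c_0\le1/2$ forces $g\le3/4$ and $\alpha<2$, so we may set $A=2$.

For a vertex set $S$ in the giant, let $\partial S$ be its edge boundary. Let $\operatorname{vol}S$ be the sum of the kernel degrees of its kernel vertices.

Benjamini, Kozma and Wormald [15, Lemma 5.3] proved that a random multigraph on $N$ vertices, with prescribed degrees between 3 and $N^{0.02}$, a.a.s. has conductance at least an absolute constant $\phi\in(0,1)$. Every kernel edge leaving $S$ contributes an edge to $\partial S$. Hence $|\partial S|\ge\phi\operatorname{vol}S$ whenever $\operatorname{vol}S\le M$.

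A.a.s. every connected $S$ also satisfies

$$|S|\le12\sigma^{-2}(\operatorname{vol}S+\log n).$$

Indeed, there are at most $n2^j$ connected kernel sets of volume $j$. Each is specified by a starting vertex and by recording, for each half-edge explored, whether its other end is in the set. A corresponding $S$ lies in at most $2j$ specified cells. By (6), their total size violates the bound with probability at most $4^je^{-3j}n^{-3}$. Since $8<e^3$, a union bound applies. Sets with no kernel vertex lie in a single cell and are covered directly by (6).

Call a connected set *big* if it has more than $24\sigma^{-2}\log n$ vertices. Every big set of volume at most $M$ then satisfies

$$|\partial S|\ge\phi\sigma^2|S|/24. \tag{17}$$

There are $\Theta(\sigma^2n)$ trees hanging from the 2-core by a single edge. Each has size $t$ with probability

$$e^{-\mu t}(\mu t)^{t-1}/t!\ \ge\ t^{-3/2}e^{-1-O(\sigma^2t)}.$$

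Call such a tree *heavy* if it has at least $100/(\phi\sigma^2)$ vertices, which happens with probability $\Omega(\sigma)$. The heavy trees a.a.s. cover at least $c_1gn$ vertices, for an absolute constant $c_1>0$. Take $c_0\le c_1/2$. The giant exceeds $n/k$ by some number $m$ of vertices, and a.a.s. $m\le c_0gn$.

Let $S_0$ be any subset of the giant with no big component. As long as the current set has fewer than $m$ vertices, some heavy tree is less than half covered, and we add that tree. Each addition supplies at least $50/(\phi\sigma^2)$ vertices and at most one boundary edge.

No 2-core vertex is added, so the components of the final set have $O(\log^2n)$ vertices. The rest of the giant fits in one part. Packing gives

$$w_k\le|\partial S_0|+1+\phi\sigma^2\max(m-|S_0|,0)/50. \tag{18}$$

With $S_0=\emptyset$ and $c_0$ small, (5) and (18) show that $w_k<\phi M$. An optimal $k$-section must therefore have a piece $P$ of volume greater than $M$. Otherwise, summing boundaries over pieces would give $2w_k\ge2\phi M$.

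Remove $P$ from the giant. Let $S_1$ be the union of the big components that remain, and $S_0$ the union of the others. Since $|P|\le n/k$, we have $m-|S_0|\le|S_1|$. By (17) and (18),

$$|\partial S_0|+\phi\sigma^2|S_1|/24\ \le\ w_k\ \le\ |\partial S_0|+1+\phi\sigma^2|S_1|/50.$$

So $|S_1|$ is bounded independently of $n$, and $S_1$ must be empty. This proves Result 2.

### 3.2 $\lambda$ large

**Result 3.** *For every $A>1$ there are $\lambda_1,c_2>0$ with the following property. If $1<\alpha\le A$ and $\lambda\ge\lambda_1$, there is $\xi>0$ such that a.a.s. every $k$-section in which at most $\lambda/\log^8\lambda$ parts contain a piece larger than $\xi n$ has width at least*

$$\Bigl(1+\frac{c_2}{\log\lambda}\Bigr)w_k .$$

*In particular, this applies to every $k$-section with at most one piece larger than $\xi n$.*

For every $\delta>0$ there is $\xi>0$ such that a.a.s. each set of $t\le\xi n$ vertices of $G$ spans at most $(1+\delta)t$ edges [6, proof of Theorem 1]. Use this with $\delta=\beta/L$.

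Take a $k$-section as in the statement, of width $w$, and form the subgraph $X$ of (12). Each part contains $O(L^3M/\lambda)$ edges of $X$. The at most $\lambda/L^4$ exceptional parts therefore contribute $O(M/L)$ to its excess.

Every other component of $X$, once its edges are replaced by paths, is a subgraph of a piece with at most $\xi n$ vertices. Subdivision preserves excess, so these components contribute at most $\beta n/L$ in total. By (12),

$$w\ge\beta n\bigl(1-O(1/\log^2\lambda)\bigr).$$

On the other hand, (3) and (4) give $w_k\le\beta n(1-\Omega(1/\log\lambda))$. Result 3 follows.

## 4 Discussion and Conclusions

For bounded $\lambda$, Eq. (1) gives $\alpha=1+\lambda/(2k)+O(k^{-2})$. Results 2 and 3 therefore show that for large $k$, the stripping phase extends a distance $\Theta(1/k)$ above the threshold. The structural picture proposed in [1] is correct for every $k$ close enough to the threshold, and the order of this window cannot be improved.

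Beyond the window, the failure is not a matter of choosing a better expander core or better decorations. Result 3 covers every method that leaves a single large piece. It shows that optimal solutions have extensive pieces in at least $\lambda^{1-o(1)}$ different parts. This holds at any fixed $\alpha>1$ once $k$ is large, including mean degrees at which bisection costs nothing.

The end of stripping does not bring an algorithmic gap at the order we have computed. For large $\lambda$, stripping has relative error at least of order $1/\log\lambda$, while the algorithm of Section 2.5 has relative error $o(1/\log\lambda)$. Its central estimate (16) holds for every large graph of bounded degree and large girth.

Several questions remain. We have not located the transition between $1+c_0$ and $\lambda_1$, and Result 3 requires large $k$, so it gives no bound on the end of the phase for bisection itself. Our results concern the sizes of the pieces, and do not decide whether optimal solutions form one cluster or many. It is natural to conjecture that the value of $\lambda$ at which a second extensive piece first appears has a limit as $k\to\infty$.
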